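# An approximation scheme for the robust facility leasing problem in doubling metrics

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the robust facility leasing problem (RFLE). Here $n$ clients arrive over $T$ time periods, and a facility can be leased from any period on for one of $K$ lengths, at a price that depends on its location and on the length. All but at most $q$ clients must be served by facilities that are open when they arrive, and the sum of leasing and serving costs is to be minimized. The best published approximation ratio is 3, even for $q=0$. For every fixed $d$ and $\varepsilon>0$, we give a deterministic polynomial-time $(1+\varepsilon)$-approximation algorithm for metrics of doubling dimension at most $d$, which include Euclidean spaces of fixed dimension. No restriction is placed on $K$, $T$, $q$, the lengths or the prices, and the outlier bound is not violated. In the same metrics, the scheme extends to penalties and to multi-stage stochastic facility location with an explicit scenario tree of any depth. We also show that facility leasing is APX-hard on tree metrics, with two lease types and no outliers, although facility location on trees is polynomially solvable.

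**Keywords** Facility leasing problem · Outliers · Approximation scheme · Doubling metric · APX-hardness

## 1 Introduction

Deciding where to place facilities is one of the basic tasks of combinatorial optimization. Its standard model is the uncapacitated facility location problem (UFLP), which asks for a set of facilities minimizing the opening cost plus the total distance from the clients to their facilities.

The approximability of the UFLP is now well understood. In general metrics the threshold is $1.463\ldots$. The lower bound is due to Guha and Khuller [12], and matching algorithms follow from the work of OpenAI [23] and Hajiaghayi et al. [13]. Much more is possible when the locations lie in a space of low dimension, as points on a map do. Arora et al. [3] give a polynomial-time approximation scheme (PTAS) in the Euclidean plane, and Kolliopoulos and Rao [19] treat every fixed dimension. Cohen-Addad et al. [8] obtain a near-linear time scheme in metrics of bounded doubling dimension. The UFLP also has a PTAS on planar graphs [9] and an exact polynomial algorithm on trees [18].

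Charikar et al. [6] introduce the robust facility location problem, in which $q$ clients may be left unserved, and give a 3-approximation algorithm. Jain et al. [16] improve the ratio to 2; see Luo [20] for recent work. Friggstad et al. [11] show that local search is a PTAS for this problem in doubling metrics if all opening costs are equal, and that its locality gap is unbounded for general opening costs.

In the facility leasing problem (FLE) of Anthony and Gupta [2], clients arrive over time and facilities are rented for limited durations. They relate leasing to multi-stage stochastic optimization and obtain the ratio $O(K)$. Nagarajan and Williamson [22] give a primal–dual 3-approximation algorithm. The same ratio is obtained by de Lima et al. [10] with penalties and by Han et al. [14] for the robust version (RFLE). To our knowledge, no smaller ratio has been published for any of these three problems, even in the Euclidean plane.

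In this work, we ask whether the near-optimal algorithms for buying facilities have counterparts for leasing them. The answer depends on the metric.

- For fixed doubling dimension, the RFLE has a deterministic PTAS (Theorem 11). The exponent of the running time is large, but it depends only on the dimension and the accuracy. Under the same assumption we obtain a PTAS for leasing with penalties, and for the multi-stage stochastic UFLP with an explicit scenario tree and any number of stages (Corollary 12).
- On tree metrics, the FLE is APX-hard already for $K=2$ (Theorem 14). So the results of [9,18] have no counterpart for leasing unless $\mathrm P=\mathrm{NP}$.

We do not improve the ratio 3 in general metrics.

The difficulty is that neither space nor time can be divided first. If we cut space, then the two sides interact differently in each of the $T$ periods. If we cut time, then arbitrarily many leases may cross the cut. We therefore alternate between the two kinds of cuts. Time is cut where few long leases are nearby. Where many are nearby, we prolong a cheap subset of them, called anchors, to cover the whole current time window. An anchor shields the clients around it, so that space can be cut there. We prove that only a constant number of leases must be remembered at each cut, and that the leases bought on both sides of a cut add only a small fraction to the cost.

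Several tools are borrowed. Nested time windows appear in Meyerson [21] and in [2], and we combine them with the shifting technique of Hochbaum and Maass [15]. Our partition of space is a variant of the decompositions of Calinescu et al. [5] and Talwar [24]. The anchors are chosen by the primal–dual argument of [17,22], which is also used in [14]. Letting the optimal solution guide a dissection goes back to [19], and treating dense regions separately is in the spirit of Bartal et al. [4]. Paying extra for the few facilities that are cut at too large a scale resembles the treatment of badly cut facilities in [8].

The paper is organized as follows. Section 2 defines the RFLE and the partition of the metric. Section 3 presents the approximation scheme, its analysis and its extensions. Section 4 proves the hardness on trees. Section 5 lists some open questions.

## 2 Preliminaries

An instance of the RFLE has a set $F$ of facility locations, a set $\mathcal D$ of $n$ clients, periods $\{1,\ldots,T\}$, and an integer $0\le q<n$. There are $K$ lease types with positive integer lengths $l_1,\ldots,l_K$. A lease is a triple $(i,k,s)$. It is located at $i\in F$, costs $f_i^k\ge 0$, and is open during $[s,s+l_k)$. Client $j$ arrives in period $t_j$. It can be served by any lease open at $t_j$, at a cost equal to the distance between their locations. We seek leases serving at least $n-q$ clients at minimum total cost, which we denote by $OPT$. All numbers are rational and given in binary.

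A lease can be postponed until its first client arrives. Hence it suffices to use the set $\mathcal F$ of leases that start at an arrival time, and $|\mathcal F|\le |F|Kn$. We write $f(\Lambda)$ for the total cost of $\Lambda\subseteq\mathcal F$.

Let $(V,c)$ be the metric space of all locations. Several clients may share a point. Inside a distance, a client or a lease stands for its location. We write $B(x,r)$ for the closed ball, and set $c(x,\emptyset)=\infty$. After scaling all costs, we assume that $|V|\ge2$ and that distinct points are at distance at least 2. Let $\Gamma:=4\operatorname{diam}(V)$.

The metric has *doubling dimension* at most $d$ if every ball is covered by $2^d$ balls of half its radius. In Sects. 2 and 3 we assume this for a fixed integer $d\ge1$. Finite subsets of $\mathbb R^k$ have doubling dimension $O(k)$. Irrational Euclidean distances may be rounded up to a fine rational grid, which preserves this bound and the triangle inequality. Halving a ball $\lceil\log_2(2R/r)\rceil$ times gives the usual packing bound.

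**(P)** If $R\ge r>0$, then a ball of radius $R$ contains at most $(4R/r)^d$ points that are pairwise more than $r$ apart.

For every $r=2^e$ with $e\in\mathbb Z$, fix an ordered $r$-net $Z_r$, that is, a maximal subset of $V$ whose points are pairwise more than $r$ apart. Given $\beta\in[1,2)$, let $\pi_r(x)$ be the first point of $Z_r$ within distance $\beta r$ of $x$. The same $\beta$ is used for all $r$.

**Lemma 1** *Let $Y\subseteq V$ be a fixed set of diameter at most $y$. If $\beta$ is uniform in $[1,2)$, then $\pi_r$ is nonconstant on $Y$ with probability at most $12^d y/r$.*

*Proof* We may assume $y\le r$. If $\pi_r$ is nonconstant on $Y$, then some ball $B(z,\beta r)$ with $z\in Z_r$ contains part but not all of $Y$. This requires $c(z,Y)\le\beta r<c(z,Y)+y$, which has probability at most $y/r$. It also requires $z$ to lie within $3r$ of a fixed point of $Y$. By (P), there are at most $12^d$ such $z$. □

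Next we build a hierarchy of partitions. Let $g\ge4$ be an integer to be fixed in Sect. 3.1, and let $b:=2^g$. Given an offset $\omega\in\{0,\ldots,g-1\}$, set
$$r_h:=2^{\omega+g(h-1)-4}\qquad(h\ge0).$$
Thus $r_0\le1/32$ and $r_h=br_{h-1}$. Let $L$ be the least $h$ with $4r_h\ge\Gamma$. Define $z_0(x):=x$ and $z_h(x):=\pi_{r_h}(z_{h-1}(x))$ for $1\le h\le L$. Then
$$c(z_{h-1}(x),z_h(x))\le2r_h,\qquad c(x,z_h(x))\le3r_h.\tag{1}$$

A *cell of level $h$* is a class of points with the same value of $z_h$, and this value is its *center*. Cells of different levels are regarded as different. We write $C_h(x)$ for the cell of level $h$ containing $x$. The cells form a tree whose leaves are the single points. Since $r_L\ge\operatorname{diam}(V)$, the only cell of level $L$ is $V$. Centers of level $h$ are pairwise more than $r_h$ apart, so by (1) and (P) a cell has at most $(8b)^d$ children.

For $1/2\le w\le\Gamma$, let $h(w)$ be the least $h$ with $7r_h\ge w$. Note that $1\le h(w)\le L$.

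**Lemma 2** *Fix $x\in V$, $y\ge0$ and $w\in[1/2,\Gamma]$.*

*(a) The ball $B(x,y)$ meets at most $(28y/w+12)^d$ cells of level $h(w)$.*

*(b) If $\omega$ and $\beta$ are independent and uniform, then it meets more than one such cell with probability at most $12^d(28y/w+6)/g$.*

*Proof* Let $h=h(w)$. The centers of the cells in (a) lie within $y+3r_h\le(7y/w+3)r_h$ of $x$, so (P) gives (a).

For (b), first fix $\omega$. The map $z_{h-1}$ sends $B(x,y)$ into $B(x,y+3r_{h-1})$, and the latter ball does not depend on $\beta$. If $\pi_{r_h}$ is constant on it, then $B(x,y)$ lies in one cell of level $h$. By Lemma 1, this fails with probability at most $12^d(2y/r_h+6/b)$.

Let $2^e$ be the least power of two that is at least $w/7$. For uniform $\omega$, the exponent of $r_{h(w)}$ is uniform in $\{e,\ldots,e+g-1\}$. Hence $\mathbb E[1/r_{h(w)}]\le14/(wg)$. Together with $b\ge g$, this gives (b). □

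## 3 A $(1+\varepsilon)$-approximation algorithm for doubling metrics

The algorithm is described in Sect. 3.1. We verify its feasibility and running time in Sect. 3.2, and bound its approximation ratio in Sect. 3.3. Extensions follow in Sect. 3.4.

### 3.1 The main algorithm

Fix $\varepsilon\le1/2$ such that $1/\varepsilon$ is an integer. We use the following constants:
$$\kappa:=\frac2\varepsilon,\quad M_1:=\Big(\frac{68}\varepsilon\Big)^d,\quad M_2:=40^d+\frac{64\cdot1488^d}\varepsilon,\quad g:=\frac{62\cdot12^dM_1}{\varepsilon^2},\quad N:=\frac{\kappa M_2}\varepsilon,$$
$$W_0:=N\Big(\frac{320b}\varepsilon\Big)^d+(g+5)\Big(\frac{1216b}\varepsilon\Big)^d,\qquad W:=\kappa\big(2W_0+(2b)^d\big).$$
They depend only on $\varepsilon$ and $d$, and $W=2^{(1/\varepsilon)^{O(d)}}$.

A *list* is a set of at most $W$ leases of $\mathcal F$. A *block* is a set of clients of the form
$$\{j\in\mathcal D:\ j\text{ is located in }X,\ t_j\in J\},$$
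where $X$ is a union of children of one cell and $J$ is a set of consecutive arrival times.

For a block $Q$, a list $\Lambda$ and $0\le m\le|Q|$, let $\operatorname{serve}(Q,\Lambda,m)$ be the least cost of serving exactly $m$ clients of $Q$ by leases of $\Lambda$. It is $\infty$ if this is impossible, and it can be computed by sorting.

The algorithm splits blocks recursively. Each part inherits one list of leases for free and must pay for any other lease it uses.

**Algorithm 1**

**Phase 1. Constructing the blocks.**

*Step 1.1.* Let $\mathcal B$ consist of the number 1 and all numbers in $[1,2)$ of the form $c(x,y)/2^e$ with $x,y\in V$ and $e\in\mathbb Z$.

*Step 1.2.* For each $\omega\in\{0,\ldots,g-1\}$ and $\beta\in\mathcal B$, construct the cells and the blocks.

**Phase 2. Constructing a solution.**

*Step 2.1.* For each pair $(\omega,\beta)$, process its blocks $Q$ by increasing size. For every list $\Lambda$ and every $0\le m\le|Q|$, compute
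$$A(Q,\Lambda,m):=\min_{\Lambda'}\Big\{f(\Lambda'\setminus\Lambda)+\min\big\{\operatorname{serve}(Q,\Lambda',m),\ \operatorname{split}(Q,\Lambda',m)\big\}\Big\}.$$
Here $\Lambda'$ ranges over all lists. The value $\operatorname{split}(Q,\Lambda',m)$ is the minimum of
$$A(Q_1,\Lambda',m_1)+A(Q_2,\Lambda',m_2)$$
over all partitions of $Q$ into nonempty blocks $Q_1,Q_2$ and all admissible $m_1+m_2=m$.

*Step 2.2.* Choose $\omega$, $\beta$ and $m\ge n-q$ minimizing $A(\mathcal D,\emptyset,m)$. Trace back the choices attaining this value. Buy every lease that occurs in a chosen list, and serve the clients as in the chosen terms $\operatorname{serve}(\cdot)$.

### 3.2 The analysis of the feasibility and the running time

**Lemma 3** *On an input of size $I$, Algorithm 1 runs in time $I^{O(W)}$. It returns a feasible solution whose cost is at most $A(\mathcal D,\emptyset,m)$ for every $\omega$, every $\beta\in[1,2)$ and every $m\ge n-q$.*

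*Proof* We have $|\mathcal B|\le|V|^2+1$, and $L$ is polynomial in $I$. Each hierarchy has at most $|V|L\cdot2^{(8b)^d}n^2$ blocks, and there are at most $(|\mathcal F|+1)^W$ lists. This gives the running time.

By induction on $|Q|$, a finite entry $A(Q,\Lambda,m)$ describes a way to serve exactly $m$ clients of $Q$, whose serving cost plus the cost of the leases outside $\Lambda$ is at most the entry. So the output is feasible and costs at most the value chosen in Step 2.2.

Finally, rounding any $\beta\in[1,2)$ down to the nearest member of $\mathcal B$ changes none of the maps $\pi_r$. Hence every hierarchy is examined. □

The recursion implies the following inequalities, for lists $\Lambda,\Lambda'$ and for disjoint blocks $Q_1,Q_2$ whose union is a block:
$$\begin{aligned}
A(Q,\Lambda,m)&\le\operatorname{serve}(Q,\Lambda,m),\\
A(Q_1\cup Q_2,\Lambda,m_1+m_2)&\le A(Q_1,\Lambda,m_1)+A(Q_2,\Lambda,m_2),\\
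A(Q,\Lambda,m)&\le f(\Lambda'\setminus\Lambda)+A(Q,\Lambda',m).
\end{aligned}\tag{2}$$
The last one uses $f(\Lambda''\setminus\Lambda)\le f(\Lambda'\setminus\Lambda)+f(\Lambda''\setminus\Lambda')$.

### 3.3 The analysis of the approximation ratio

Starting from an optimal solution, we construct a cheap sequence of choices for the recursion. None of the objects in this subsection is computed by the algorithm.

**Placing the leases in a tree.** A *time tree* is a rooted tree whose leaves are the arrival times, such that the leaves below each node are consecutive. We call its nodes *windows*. In any rooted tree, $\tau'\succeq\tau$ means that $\tau'$ is $\tau$ or an ancestor of $\tau$, and $\tau^+$ denotes the parent of $\tau$.

A *tree solution* for $\mathcal D^*\subseteq\mathcal D$ consists of a time tree, a finite set $S$ of *items*, and a map $\sigma:\mathcal D^*\to S$. Each item $u$ is a lease of $\mathcal F$, of cost $f(u)$, together with a window $\tau_u$ called its *home*. We write $f(S)=\sum_{u\in S}f(u)$ and require two properties.

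- **(T1)** If $\sigma(j)=u$, then $\tau_u\succeq t_j$ and the lease of $u$ is open at $t_j$.
- **(T2)** Each item $u$ has an *extension*. This is a set of at most $\kappa$ leases of $\mathcal F$ at the location of $u$, of total cost at most $\kappa f(u)$, such that one of them is open at each leaf below $\tau_u$.

**Lemma 4** *Suppose an optimal solution has leasing cost $F^*$ and serves the set $\mathcal D^*$. Then there is a tree solution for $\mathcal D^*$ with $f(S)\le(1+\varepsilon)F^*$ that serves each client from the same location.*

*Proof* Choose $\mu$ with $2^\mu\ge l_k/\varepsilon$ for all $k$, and choose $\theta$ uniformly from $\{0,\ldots,2^\mu-1\}$. Consider the intervals $[\theta+a2^e,\theta+(a+1)2^e)$, with $a\in\mathbb Z$ and $0\le e\le\mu$, that contain an arrival time. With one added root, they form a time tree.

For a lease of type $k$ in the optimal solution, take $e$ with $l_k/\varepsilon\le2^e<2l_k/\varepsilon$. Create one item from this lease for each window of length $2^e$ in which it serves a client, and assign those clients to the item. This gives (T1). At most two items are created, and two are created with probability at most $l_k/2^e\le\varepsilon$. So some $\theta$ gives $f(S)\le(1+\varepsilon)F^*$.

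For (T2), repeatedly start a lease of type $k$ at the first uncovered arrival time of the home. The home is shorter than $\kappa l_k$, so $\kappa$ leases suffice. □

Until Theorem 11, we work with an arbitrary fixed tree solution.

**Choosing the anchors.** Call an item $u$ *visible* at $\tau$ if $\tau_u\succeq\tau$. The next lemma finds a cheap set of items close to every place where many items are visible.

**Lemma 5** *There is a set $H\subseteq S$ with $f(H)\le f(S)/N$ and the following property. If $B(x,r)$ contains at least $N$ items visible at $\tau$, then $B(x,3r)$ contains an item of $H$ visible at $\tau$.*

*Proof* It suffices to consider radii $r$ that are distances in $V$. Call a triple $E=(\tau,x,r)$ as in the statement a demand. Write $u\in E$ if $u$ is visible at $\tau$ and lies in $B(x,r)$.

Give each demand a variable $\alpha_E=0$, and call $u$ tight if $\sum_{E\ni u}\alpha_E=f(u)$. Process the demands by nondecreasing radius. If the current demand has no tight item, raise its variable until it has one. At the end,
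$$N\sum_E\alpha_E\le\sum_{u\in S}\sum_{E\ni u}\alpha_E\le f(S).$$

Now scan the tight items by nondecreasing depth of their homes. Add an item to $H$ unless it shares a demand of positive value with an item already in $H$. Every demand of positive value contains at most one item of $H$. Therefore $f(H)\le\sum_E\alpha_E\le f(S)/N$.

Consider a demand $E=(\tau,x,r)$, and an item $u\in E$ that was tight just after $E$ was processed. If $u\in H$, we are done. Otherwise $u$ shares a demand $E'=(\tau',x',r')$ of positive value with some $u'\in H$ scanned before $u$. No demand containing $u$ is raised once $u$ is tight, so $r'\le r$. Hence $c(x,u')\le r+2r'\le3r$. The homes of $u$ and $u'$ both lie on the path from the root to $\tau'$, and the scanning order gives $\tau_{u'}\succeq\tau_u\succeq\tau$. □

The items of $H$ are called *anchors*. Let $P(\tau)$ be the set of anchors visible at $\tau$. Order the anchors with a common home arbitrarily. An anchor $p'$ *precedes* $p$ if $\tau_{p'}$ is a proper ancestor of $\tau_p$, or if the homes agree and $p'$ comes first. This relation totally orders each $P(\tau)$.

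Remove from $H$ every anchor that has a predecessor at the same location. This changes no distance $c(x,P(\tau))$, so Lemma 5 still holds. Let $\rho(p)$ be the distance from $p$ to its nearest predecessor, or $\Gamma$ if there is none. Thus $2\le\rho(p)\le\Gamma$. Define
$$\varphi_\tau(x):=\begin{cases}\max\{1,c(x,P(\tau))\}&\text{if }P(\tau)\ne\emptyset,\\ \Gamma&\text{otherwise.}\end{cases}$$
For the root $\tau$ we use the convention $P(\tau^+)=\emptyset$. Each $\varphi_\tau$ is 1-Lipschitz, and $1\le\varphi_\tau\le\varphi_{\tau^+}\le\Gamma$. Note that $H$, $\rho$ and $\varphi$ do not depend on $\omega$ or $\beta$.

**Reassigning the clients.** An anchor $p$ is an *$e$-leader* if no predecessor of $p$ has the same image as $p$ under $\pi_{2^e}$. We define a new assignment $\sigma'$ and a scale $w_j$ for each $j\in\mathcal D^*$.

- **Case 1** $c(j,P(t_j))>(1+\varepsilon)c(j,\sigma(j))$. We call $j$ *kept*. With $u=\sigma(j)$, set $\sigma'(j):=u$ and $w_j:=\varphi_{\tau_u}(u)/2$.
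- **Case 2** Otherwise we call $j$ *moved*. Let $\psi_j:=\varphi_{t_j}(j)$, and let $e_j$ be the integer with $\varepsilon\psi_j/8<2^{e_j}\le\varepsilon\psi_j/4$. Take an anchor $p^*\in P(t_j)$ nearest to $j$. Let $p$ be the first anchor of $P(t_j)$ with the same image as $p^*$ under $\pi_{2^{e_j}}$, and set $\sigma'(j):=p$. If $c(j,p)\le\rho(p)/2$, we call $j$ *near* and set $w_j:=\rho(p)/2$. Otherwise we call $j$ *far* and set $w_j:=2^{e_j+2}/\varepsilon$.

A kept client will be served by the lease of its item. A moved client will be served by the extension of its anchor.

**Lemma 6** *Let $j\in\mathcal D^*$ and $u=\sigma'(j)$.*

*(a) $c(j,u)\le(1+\varepsilon)^2c(j,\sigma(j))$.*

*(b) If $j$ is kept, then $u$ is not an anchor, and for every $\tau\succeq t_j$,*
$$c(j,u)<\min\Big\{\varphi_\tau(j),\frac{\varphi_\tau(u)}\varepsilon\Big\},\qquad\frac\varepsilon2\varphi_\tau(j)\le\varphi_\tau(u)\le2\varphi_\tau(j),\qquad\varphi_\tau(u)\le c(u,P(\tau)).$$

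*(c) If $j$ is moved, then $u$ is an $e_j$-leader and $c(j,u)\le2\psi_j$. Moreover, $\psi_j\le\varphi_\tau(j)\le2\psi_j$ whenever $\tau_u\succeq\tau\succeq t_j$.*

*(d) For $\tau=\tau_u$ we have $1/2\le w_j\le\varphi_{\tau^+}(j)$. If $j$ is not near, then also $w_j\le\varphi_\tau(j)$.*

*Proof* Suppose $j$ is kept, and write $\delta=c(j,u)$. Part (a) is trivial. For $\tau\succeq t_j$ we have $P(\tau)\subseteq P(t_j)$, so both $c(j,P(\tau))$ and $\varphi_\tau(j)$ exceed $(1+\varepsilon)\delta$. Since $|\varphi_\tau(u)-\varphi_\tau(j)|\le\delta$, we obtain
$$\varphi_\tau(u)>\varepsilon\delta,\qquad\varphi_\tau(j)\le(1+1/\varepsilon)\varphi_\tau(u),\qquad\varphi_\tau(u)\le2\varphi_\tau(j).$$
Also $c(u,P(\tau))\ge c(j,P(\tau))-\delta>0$. This distance is therefore at least 2, and hence at least $\varphi_\tau(u)$. Taking $\tau=\tau_u$ shows that $u$ is not an anchor. This proves (b), and (d) follows from it.

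Suppose $j$ is moved. All predecessors of $u$ belong to $P(t_j)$, so $u$ is an $e_j$-leader. We have $c(u,p^*)\le4\cdot2^{e_j}\le\varepsilon\psi_j$. If $c(j,p^*)>0$, then $\psi_j=c(j,p^*)$. If $c(j,p^*)=0$, then $\psi_j=1$, which forces $c(u,p^*)=0$. In both cases
$$c(j,u)\le(1+\varepsilon)c(j,p^*)\le2\psi_j.$$
This gives (a). For $\tau_u\succeq\tau\succeq t_j$ we have $u\in P(\tau)\subseteq P(t_j)$, which gives the rest of (c).

If $j$ is far, then $\psi_j/2<w_j\le\psi_j$, and (d) follows from (c). If $j$ is near, then every anchor of $P(\tau_u^+)$ precedes $u$. Hence $\varphi_{\tau_u^+}(j)\ge\rho(u)-c(j,u)\ge w_j\ge1$. □

**Cutting space and time.** A cell of level $h$ with center $z$ is *$\tau$-active* if $\varphi_\tau(z)\le4r_h$. The following facts are immediate from (1) and the properties of $\varphi$.

- The top cell is always active, and cells of level 0 never are.
- The parent of a $\tau$-active cell is $\tau$-active.
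- A $\tau^+$-active cell is $\tau$-active.
- If $\tau$ is the root, then only the top cell is $\tau^+$-active.

Let $\lambda_\tau(x)$ be the level of the lowest $\tau$-active cell containing $x$. If $\lambda_\tau(x)=h$, then $C_h(x)$ is $\tau$-active and $C_{h-1}(x)$ is not. So (1) gives
$$r_{h-1}<\varphi_\tau(x)\le7r_h\qquad\text{for }h=\lambda_\tau(x).\tag{3}$$

A *node* is a pair $(\tau,C)$ in which $C$ is a $\tau$-active cell. The nodes form a tree, rooted at the pair consisting of the root window and the top cell. The parent of any other node $(\tau,C)$ is $(\tau^+,C)$ if $C$ is $\tau^+$-active, and $(\tau,C^+)$ otherwise.

Each client $j\in\mathcal D$ has a *path* descending from the root of this tree. For each $\tau\succeq t_j$ in turn, it visits the nodes
$$(\tau,C_h(j)),\qquad h=\lambda_{\tau^+}(j),\ \lambda_{\tau^+}(j)-1,\ \ldots,\ \lambda_\tau(j).$$
For a node $\nu=(\tau,C)$, let $Q(\nu)$ be the set of clients whose paths visit $\nu$. Let $R(\nu)\subseteq Q(\nu)$ consist of those for which $C$ is the lowest $\tau$-active cell containing them.

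**Lemma 7** *Let $\nu=(\tau,C)$. The sets $Q(\nu')$ for the children $\nu'$ of $\nu$, together with $R(\nu)$ if $\tau$ is a leaf, partition $Q(\nu)$. The set $Q(\nu)$ is a block, and this partition can be reached by repeatedly splitting a block into two blocks.*

*Proof* Among the clients arriving below $\tau$, the set $Q(\nu)$ consists of those located in a child of $C$ that is not $\tau^+$-active. The set $R(\nu)$ consists of those located in a child of $C$ that is not $\tau$-active. Both are blocks.

Let $C'$ be a child of $C$ that is $\tau$-active but not $\tau^+$-active. No child of $C'$ is $\tau^+$-active, so $Q(\tau,C')$ consists of all clients in $C'$ arriving below $\tau$. Remove these sets from $Q(\nu)$ one at a time. Each remainder is a block, and the last remainder is $R(\nu)$.

If $\tau$ is not a leaf, then $R(\nu)$ is the disjoint union of the sets $Q(\tau',C)$ over the children $\tau'$ of $\tau$. Removing them in order of time again leaves blocks. We have now listed all children of $\nu$. □

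We next decide where each item is bought. For $j\in\mathcal D^*$, let $\tau$ be the home of $\sigma'(j)$. The *purchase node* of $j$ is
$$\nu_j:=(\tau,C_h(j)),\qquad\text{where }h=\max\{h(w_j),\lambda_\tau(j)\}.$$
Lemma 6(d) and (3) give $h(w_j)\le\lambda_{\tau^+}(j)$, so $\nu_j$ lies on the path of $j$. They also give
$$h(w_j)\le\lambda_\tau(j)\quad\text{unless }j\text{ is near}.\tag{4}$$
Define the set of items carried at a node $\nu$ by
$$U(\nu):=\{\sigma'(j):\ j\in Q(\nu)\cap\mathcal D^*,\ \nu_j\succeq\nu\}.$$
Let $\Lambda(\nu)$ consist of the extensions of the anchors in $U(\nu)$ and the leases of its other items. The next two lemmas show that these sets are small and that few items are bought repeatedly.

**Lemma 8** *For every node $\nu$ we have $|\Lambda(\nu)|\le W$.*

*Proof* We begin with the following claim.

**Claim** *For every node $(\tau,C)$, the clients of $R(\tau,C)\cap\mathcal D^*$ are assigned by $\sigma'$ to at most $W_0$ items that are visible at $\tau$.*

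*Proof of Claim.* Let $C$ have level $h$ and center $z$. Let $j\in R(\tau,C)\cap\mathcal D^*$, and suppose that $u=\sigma'(j)$ is visible at $\tau$. By (3), $r_{h-1}<\varphi_\tau(j)\le7r_h$.

If $j$ is kept, then Lemma 6(b) and (1) give $u\in B(z,10r_h)$ and $c(u,P(\tau))>\varepsilon r_{h-1}/2$. By Lemma 5, the ball $B(u,\varepsilon r_{h-1}/8)$ contains fewer than $N$ items visible at $\tau$. Among all such items $u$, take a maximal family with pairwise distances greater than $\varepsilon r_{h-1}/8$. By (P) it has at most $(320b/\varepsilon)^d$ members, and the balls around them contain all the others. So the kept clients account for at most $N(320b/\varepsilon)^d$ items.

If $j$ is moved, then Lemma 6(c) gives $r_{h-1}/2<\psi_j\le7r_h$. Hence
$$\varepsilon r_{h-1}/16<2^{e_j}\le7\varepsilon r_h/4,$$
which leaves at most $g+5$ values of $e_j$. Fix one such value $e$. The anchor $u$ lies in $B(z,17r_h)$, so $\pi_{2^e}(u)\in B(z,19r_h)$. By (P), there are at most $(1216b/\varepsilon)^d$ possible images. Since $P(\tau)$ is totally ordered, it contains at most one $e$-leader with each image. Adding the bounds for kept and moved clients proves the claim.

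Now let $\nu=(\tau,C)$, where $C$ has level $h$ and center $z$. Consider $j\in Q(\nu)\cap\mathcal D^*$ with $\nu_j\succeq\nu$, and let $u=\sigma'(j)$. Then $\tau_u\succeq\tau$ and $\lambda_\tau(j)\le h$.

- **Case 1** $\tau_u\ne\tau$. Then $u$ is visible at $\tau^+$. We have $Q(\nu)\subseteq R(\tau^+,\widetilde C)$, where $\widetilde C$ is the lowest $\tau^+$-active cell with $\widetilde C\succeq C$. By the claim, this case contributes at most $W_0$ items.
- **Case 2** $\tau_u=\tau$ and $\lambda_\tau(j)=h$. Then $j\in R(\nu)$, and the claim again gives at most $W_0$ items.
- **Case 3** $\tau_u=\tau$ and $\lambda_\tau(j)<h$. Since $\nu_j\succeq\nu$, we have $h(w_j)\ge h$. By (4), $j$ is near, and so $\rho(u)=2w_j>14r_{h-1}$. Of any two anchors with home $\tau$, one precedes the other. Thus the anchors in this case are pairwise more than $14r_{h-1}$ apart. By Lemma 6(c) and (3), $c(j,u)\le2\varphi_\tau(j)\le14r_{h-1}\le r_h$, so they lie in $B(z,4r_h)$. By (P), there are at most $(2b)^d$ of them.

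Therefore $|U(\nu)|\le2W_0+(2b)^d$. Each item contributes at most $\kappa$ leases. □

For an item $u$, let $n_u$ be the number of distinct nodes $\nu_j$ with $\sigma'(j)=u$.

**Lemma 9** *Let $\omega$ and $\beta$ be independent and uniform. Then $\mathbb E[n_u]\le1+\varepsilon$ if $u$ is not an anchor, and $\mathbb E[n_u]\le M_2$ if $u$ is an anchor.*

*Proof* If $\sigma'(j)=u$, then the cell of $\nu_j$ is the lowest $\tau_u$-active cell $C$ with $C\succeq C_{h(w_j)}(j)$. So clients of $u$ that have the same scale $w$ and lie in the same cell of level $h(w)$ have the same purchase node.

Suppose $u$ is not an anchor. All its clients are kept and have scale $w=\varphi_{\tau_u}(u)/2$, which does not depend on $\omega$ or $\beta$. By Lemma 6(b), they lie in $B(u,2w/\varepsilon)$. Lemma 2 gives $n_u\le M_1$ and
$$\Pr[n_u>1]\le\frac{62\cdot12^d}{\varepsilon g}=\frac\varepsilon{M_1}.$$
Hence $\mathbb E[n_u]\le1+\varepsilon$.

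Suppose $u$ is an anchor. Its near clients have scale $w=\rho(u)/2$ and lie in $B(u,w)$. By Lemma 2(a), they have at most $40^d$ purchase nodes. If $u$ has no predecessor, then $\rho(u)=\Gamma$ and all its clients are near. So assume it has one.

A far client $j$ of $u$ satisfies $\rho(u)/2<c(j,u)\le2\psi_j$. It follows that
$$2^{e_j}>\varepsilon\rho(u)/32\qquad\text{and}\qquad c(j,u)\le4w_j.$$
By Lemma 2(a), the far clients with a given value $e_j=e$ have at most $124^d$ purchase nodes. They exist only if $u$ is an $e$-leader. In that event, $\pi_{2^e}$ separates $u$ from its nearest predecessor, which has probability at most $12^d\rho(u)/2^e$ by Lemma 1. Therefore
$$\mathbb E[n_u]\le40^d+1488^d\sum_{e:\ 2^e>\varepsilon\rho(u)/32}\frac{\rho(u)}{2^e}\le40^d+\frac{64\cdot1488^d}\varepsilon=M_2.\qquad\square$$

**Lemma 10** *For every tree solution for $\mathcal D^*$, there are $\omega$ and $\beta$ such that*
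$$A(\mathcal D,\emptyset,|\mathcal D^*|)\le(1+2\varepsilon)f(S)+(1+\varepsilon)^2\sum_{j\in\mathcal D^*}c(j,\sigma(j)).$$

*Proof* By Lemma 8, each $\Lambda(\nu)$ is a list. Apply (2) down the tree of nodes, giving every block $Q$ the count $m=|Q\cap\mathcal D^*|$. On entering a node $\nu$, change the list to $\Lambda(\nu)$, and then split $Q(\nu)$ as in Lemma 7.

This process ends with the sets $R(\nu)$ for which the window of $\nu$ is a leaf, and these sets partition $\mathcal D$. If $j\in R(\nu)\cap\mathcal D^*$ for such a node, then $\nu$ is the last node on the path of $j$. Hence $\sigma'(j)\in U(\nu)$. By (T1) or (T2), the list $\Lambda(\nu)$ has a lease at the location of $\sigma'(j)$ that is open at $t_j$. Taking $\Lambda(\nu^+)=U(\nu^+)=\emptyset$ at the root, we get
$$A(\mathcal D,\emptyset,|\mathcal D^*|)\le\sum_\nu f\big(\Lambda(\nu)\setminus\Lambda(\nu^+)\big)+\sum_{j\in\mathcal D^*}c(j,\sigma'(j)).\tag{5}$$
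Lemma 6(a) bounds the second sum for all $\omega$ and $\beta$.

Suppose $u\in U(\nu)\setminus U(\nu^+)$. Some $j\in Q(\nu)$ has $\sigma'(j)=u$ and $\nu_j\succeq\nu$. If $\nu_j\ne\nu$, then $j$ would also put $u$ into $U(\nu^+)$. So $\nu=\nu_j$, and $u$ is paid for at most $n_u$ times in (5). By (T2) and Lemmas 5 and 9, the expectation of the first sum in (5) is at most
$$(1+\varepsilon)f(S)+\kappa M_2f(H)\le\Big(1+\varepsilon+\frac{\kappa M_2}N\Big)f(S)=(1+2\varepsilon)f(S).$$
Some pair $(\omega,\beta)$ does at least as well as the expectation. □

We can now state the main result.

**Theorem 11** *In metrics of doubling dimension at most $d$, Algorithm 1 is a deterministic $(1+4\varepsilon)$-approximation algorithm for the RFLE. Its running time on inputs of size $I$ is $I^{2^{(1/\varepsilon)^{O(d)}}}$. In particular, the RFLE has a PTAS for every fixed $d$.*

*Proof* Write $OPT=F^*+C^*$, where $F^*$ is the leasing cost and $C^*$ is the serving cost of an optimal solution. Apply Lemma 10 to the tree solution of Lemma 4. Since $|\mathcal D^*|\ge n-q$, Lemma 3 shows that the output is feasible and costs at most
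$$(1+2\varepsilon)(1+\varepsilon)F^*+(1+\varepsilon)^2C^*\le(1+4\varepsilon)OPT.$$
The running time also follows from Lemma 3. □

The problem is NP-hard in the plane even for $K=T=1$ and $q=0$. To see this, put a client and a facility of cost $6/5$ at each of the $n$ vertices of a grid graph. The optimum is $n$ plus one fifth of the domination number, which is NP-hard to compute [7].

### 3.4 Extensions

In the *multi-stage stochastic UFLP*, we are given a scenario tree in which node $\tau$ is reached with probability $p_\tau$. Facility $i$ can be opened at $\tau$ at an arbitrary cost $f_i^\tau\ge0$. Each leaf has a set of clients, who must be served by facilities opened on the path from the root to that leaf. The objective is the expected total cost.

**Corollary 12** *For fixed doubling dimension, each of the following problems has a deterministic PTAS.*

*(a) The RFLE in which each client has a nonnegative weight multiplying its serving cost, and a nonnegative penalty paid if it is rejected. The value $q=n$ is allowed.*

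*(b) The RFLE in which a price is listed for every triple $(i,k,s)$, provided that prices with the same $i$ and $k$ differ by at most a fixed factor $\gamma$.*

*(c) The multi-stage stochastic UFLP with an explicitly given scenario tree of any depth.*

*Proof* (a) Let $\operatorname{serve}(Q,\Lambda,m)$ use the weighted distances and include the penalties of the $|Q|-m$ rejected clients. It is still computed by sorting. The proof of Lemma 10 serves exactly $\mathcal D^*$, so it pays the same penalties as the optimal solution. Since Lemma 6(a) holds for each client separately, it also bounds the weighted serving cost.

(b) Let $\mathcal F$ contain all listed triples, and take $\kappa:=\lceil2\gamma/\varepsilon\rceil$ in the constants. The extension built in Lemma 4 costs at most $\kappa f(u)$, so (T2) holds. The rest is unchanged.

(c) Number the leaves from left to right and regard them as periods. Let $\mathcal F$ consist of the pairs $(i,\tau)$, where $(i,\tau)$ costs $p_\tau f_i^\tau$ and is open at the leaves below $\tau$. Weight each client by the probability of its leaf, and set $q=0$. After deleting subtrees without clients, an optimal policy is a tree solution on the scenario tree in which each item is its own extension. Lemmas 3 and 10, with weights as in (a), complete the proof. □

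## 4 APX-hardness on tree metrics

A *spider* is a tree formed by paths that share one end. In this section we show that the FLE is hard to approximate on spiders, whose doubling dimension grows with the number of legs.

Let $G$ be a cubic graph with $m$ edges. Construct a spider with center $o$ and, for each vertex $v$ of $G$, a leg $o,x_v,y_v,z_v$ of three unit edges. The facility locations are the points $x_v$ and $z_v$.

There are $T=m$ periods, one for each edge of $G$. In the period of the edge $\{v,v'\}$, three clients arrive, at $o$, $y_v$ and $y_{v'}$. The lease lengths are $l_1=1$ and $l_2=m$, and the prices are
$$f_{x_v}^1=2,\qquad f_{x_v}^2=2m,\qquad f_{z_v}^1=f_{z_v}^2=2.$$

**Lemma 13** *A vertex cover of $G$ of size $a$ gives a solution of cost at most $5m+2a$. Conversely, from a solution of cost at most $5m+2a$, a vertex cover of size at most $a$ can be found in polynomial time.*

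*Proof* Given a vertex cover $U$, lease $z_v$ for all $m$ periods for each $v\in U$. In the period of an edge $\{v,v'\}$, where $v\in U$, lease $x_{v'}$ for one period. All three clients are then served at distance 1. The total cost is $2|U|+5m$.

Conversely, take any solution. Without increasing its cost, replace each long lease at a point $x_v$ by short ones, and replace each lease at a point $z_v$ by a long lease starting in period 1. Let $U$ be the set of vertices $v$ for which $z_v$ is leased. Charge to each period its serving cost and the cost of its short leases. Consider the period of an edge $\{v,v'\}$.

- **Case 1** No short lease is open. The client at $o$ pays 3, so the charge is at least 5. If $v,v'\notin U$, the other two clients pay 5 each.
- **Case 2** One short lease is open. The charge is at least $2+3=5$. If $v,v'\notin U$, then one of the clients at $y_v$ and $y_{v'}$ has no open lease on its own leg and pays at least 3. The charge is then at least 7.
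- **Case 3** At least two short leases are open. The charge is at least $4+3=7$.

So if $U$ leaves $m'$ edges uncovered, the solution costs at least $5m+2(|U|+m')$. Adding one end of each uncovered edge to $U$ gives a vertex cover of size at most $|U|+m'\le a$. □

**Theorem 14** *The FLE, and hence the RFLE, is APX-hard on spiders with unit edge lengths, even for $K=2$.*

*Proof* Let $a^*$ be the minimum size of a vertex cover of $G$. Since $G$ is cubic, $m\le3a^*$. By Lemma 13, a $(1+\delta)$-approximate solution costs at most
$$(1+\delta)(5m+2a^*)\le5m+2(1+9\delta)a^*.$$
It therefore yields a vertex cover of size at most $(1+9\delta)a^*$. Minimum vertex cover in cubic graphs is APX-hard [1], and the theorem follows. □

## 5 Discussions

We have shown that in metrics of fixed doubling dimension, the RFLE can be approximated arbitrarily well for any number of lease types and outliers. On trees, two lease types already turn a polynomially solvable problem into an APX-hard one.

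Three questions remain open. First, our scheme is of theoretical interest only, and we do not know whether the exponent of its running time can be made independent of $\varepsilon$, as it is for the UFLP [8]. Second, property (T2) requires that a lease can be repeated at a comparable price. We do not know whether a PTAS exists in doubling metrics when prices depend arbitrarily on the starting period. Third, the best possible ratio for the FLE is unknown both on trees and in general metrics. In particular, it is open whether the ratio in general metrics exceeds the threshold $1.463\ldots$ of the UFLP.
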